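# The Delay Margin of Fast-Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast-Lipschitz problems are solved over networks by iterating their constraints, and this iteration is held to tolerate outdated information. This paper asks how small the constraint gradient must be for that to be true, in the norm used by the qualifying conditions. For $n$ nodes the threshold is $(2+o(1))/n$. It is exactly $2/n$ whenever a Hadamard or conference matrix of order $n$ exists. Consequently, the qualifying condition that uses only this norm guarantees convergence under delays for up to four nodes, and for no larger network. Two remedies that do not depend on the network size are given, one for sparse constraints and one for nodes that share a delivery order. The results are illustrated by a ten-node problem that is solved in two steps without delays, but oscillates forever when some links are one step late.

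## I. Introduction

In Fast-Lipschitz optimization [1], [2], every variable has one constraint $x_i\le f_i(\mathbf x)$, and qualifying conditions on the gradients ensure that the optimum is the fixed point of $\mathbf f$. A network can then find the optimum without a coordinator, by letting node $i$ repeat $x_i:=f_i(\mathbf x)$. It is stated in [2, Sec. III-B] that convergence persists when nodes hold outdated copies of each other's variables. We ask whether the qualifying conditions of [2] provide this, and how strong they would have to be.

Iterations with outdated information go back to Chazan and Miranker [3]. They showed that an affine iteration with matrix $\mathbf A$ converges under all delays exactly when $\rho(|\mathbf A|)<1$. For nonlinear maps, the standard results cover contractions in a weighted maximum norm and monotone maps [4]–[6], including the interference functions of radio power control [7]. Convergence rates are given in [8]. Euclidean contractions have been treated by randomized, damped updates [9], or by comparison with the maximum norm, which requires a Lipschitz constant below $1/\sqrt n$ [10, Cor. 1].

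The non-monotone qualifying conditions fall outside these results. They bound the $\infty$-norm of $\nabla\mathbf f$, which is the *transposed* Jacobian. A bound $L<1$ therefore makes $\mathbf f$ a contraction in $\ell_1$. For affine constraints this is harmless, since $|\mathbf A|$ and its transpose have the same spectral radius. For nonlinear constraints, comparison with the maximum norm gives convergence only when $L<1/n$. We know of no earlier work that decides the range $1/n\le L<1$.

In this paper, we 1) locate the threshold at $2/n$, exactly for infinitely many $n$ and asymptotically for all $n$, 2) deduce which qualifying conditions tolerate delays, 3) replace $n$ by the number of nodes that use a given variable, and 4) show that the sharp size-independent threshold is $1/m$ when the nodes share $m$ delivery orders. These results concern the algorithm, and do not affect the optimality theorem of [2].

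The proofs use several known ideas: the nested boxes of Bertsekas [5], Plotkin's double counting [11], the decomposition of $\ell_1$ distances into cuts [12], and Hadamard and Reed–Solomon codes [13]. Hadamard matrices are also extremal for the Jung constant of $\ell_1^n$; see [14]. The main new tool is a sharp bound on the smallest box that contains the image of a box (Lemma 6).

Section II fixes the model, and Section III states and proves the main theorem. Section IV applies it to the qualifying conditions, while Section V treats sparse constraints and shared delivery orders. An explicit example follows in Section VI, and open questions in Section VII.

## II. Preliminaries

### A. Notation

As in [2], $[\nabla\mathbf f]_{ji}=\partial f_i/\partial x_j$, the norm $|||\cdot|||_\infty$ is the largest absolute row sum, and inequalities hold element-wise. The unit vectors are $\mathbf e_i$, the vector of ones is $\mathbf 1$, and $u_+=\max(u,0)$. Lipschitz constants refer to $\|\cdot\|_1$.

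A *box* $B$ is a product of compact intervals. Its side lengths are $w_j$, and $w(B)=\sum_jw_j$. We write $\operatorname{osc}_Bg=\max_Bg-\min_Bg$.

A *Hadamard matrix* of order $n$ has entries $\pm1$ and orthogonal rows. A *conference matrix* has zero diagonal, entries $\pm1$ elsewhere, and orthogonal rows. For $n\ge2$, either can exist only if $n$ is even.

### B. Fast-Lipschitz optimization

We consider the problem
$$\max\ \mathbf f_0(\mathbf x)\quad\text{s.t.}\quad\mathbf x\le\mathbf f(\mathbf x)\tag{1}$$
on a bounding box $\mathcal D\subset\mathbb R^n$, where $\mathbf f:\mathcal D\to\mathcal D$ is continuously differentiable. Let $q(\mathbf x)$ be the smallest ratio between two entries in one column of $\nabla\mathbf f_0(\mathbf x)$. Thus $q\le1$, and $q=1$ for the objective $\mathbf 1^T\mathbf x$.

The general qualifying condition (GQC) of [2] requires, on $\mathcal D$, that $\nabla\mathbf f_0\ge\mathbf 0$ has non-zero rows, that $|||\nabla\mathbf f|||<1$ in a fixed matrix norm, and that for some $k\in\{1,2,\dots,\infty\}$
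$$(\nabla\mathbf f)^k\ge\mathbf 0\ \ (\text{if }k<\infty),\qquad\Big|\Big|\Big|\sum_{l=1}^{k-1}(\nabla\mathbf f)^l\Big|\Big|\Big|_\infty<q\ \ (\text{if }k>1).$$
Its main special cases are the following.

- **Q1:** the case $k=1$, in which $\nabla\mathbf f\ge\mathbf 0$.
- **Q2:** $\nabla\mathbf f_0>\mathbf 0$, $(\nabla\mathbf f)^2\ge\mathbf 0$ and $|||\nabla\mathbf f|||_\infty<q$.
- **Q3:** $\nabla\mathbf f_0>\mathbf 0$ and $|||\nabla\mathbf f|||_\infty<q/(1+q)$.

The two remaining conditions of [2] imply Q2 and Q3, respectively, and coincide with them for scalar objectives.

Define
$$L_j=\max_{\mathcal D}\sum_i\Big|\frac{\partial f_i}{\partial x_j}\Big|,\qquad L=\max_jL_j=\max_{\mathcal D}|||\nabla\mathbf f|||_\infty .$$
Condition Q2 gives $L<1$, and Q3 gives $L<1/2$. Changing one coordinate at a time shows that
$$\|\mathbf f(\mathbf x)-\mathbf f(\mathbf y)\|_1\le\sum_jL_j|x_j-y_j|\le L\|\mathbf x-\mathbf y\|_1.\tag{2}$$

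**Remark 1.** Any $\mathbf f$ with $L<1/2$ fulfills Q3 with the objective $\mathbf 1^T\mathbf x$. Optimality of the fixed point $\mathbf x^\star$ can then be checked directly. For feasible $\mathbf x$, the vector $\mathbf u=\mathbf x-\mathbf x^\star$ satisfies $\mathbf u\le\mathbf f(\mathbf x)-\mathbf f(\mathbf x^\star)$. Hence $\mathbf 1^T\mathbf u=2\|\mathbf u_+\|_1-\|\mathbf u\|_1\le(2L-1)\|\mathbf u\|_1$.

### C. Iterations with outdated information

We use the totally asynchronous model of [6, Ch. 6]. The iteration starts at $\mathbf x(0)\in\mathcal D$. Node $i$ updates at an infinite set of times $T_i$ according to
$$x_i(t+1)=f_i(\mathbf y^i(t)),\qquad y^i_j(t)=x_j(\tau_{ij}(t)),\tag{3}$$
and keeps its value at all other times. The time stamps satisfy $0\le\tau_{ij}(t)\le t$ and tend to infinity along $T_i$. We call $\mathbf y^i(t)$ the *view* of node $i$.

A schedule has *constant delays* $\delta_{ij}$ if all nodes update at every step and $\tau_{ij}(t)=(t-\delta_{ij})_+$.

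**Definition 2.** The map $\mathbf f$ is *delay tolerant* if it has a unique fixed point and (3) converges to it for every initial point and every schedule. The *delay margin* $\mu_n$ is the infimum of $L$ over all continuously differentiable self-maps of boxes in $\mathbb R^n$ that are not delay tolerant.

Thus $L<\mu_n$ guarantees convergence, and no larger bound does. Appending a node with a constant constraint shows that $\mu_{n+1}\le\mu_n$.

## III. The Delay Margin

This section states the main theorem, proves it through a series of lemmas, and then examines the extremal case.

### A. Main result

Let
$$c_n=\frac n2\quad(n\text{ even}),\qquad c_n=\frac n2+\frac1{2n}\quad(n\text{ odd}).$$

**Theorem 3.** *Let $n\ge2$.*

*(a) If $c_nL<1$, then $\mathbf f$ is delay tolerant. If, in addition, all nodes update at every step and the delays are at most $\delta$, then*
$$\|\mathbf x(t)-\mathbf x^\star\|_1\le(c_nL)^{\lfloor t/(\delta+1)\rfloor}\,w(\mathcal D).$$

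*(b) If a Hadamard or conference matrix of order $n$ exists, then*
$$\mu_n=2/n .$$
*The failures above this value use smooth maps and constant delays with $\delta_{ii}=0$. The delays are at most one step in the Hadamard case, and at most three steps in the conference case.*

*(c) $n\mu_n\to2$ as $n\to\infty$.*

A conference matrix of order $p+1$ exists for every odd prime power $p$ [15], and a Hadamard matrix exists for every power of two. In particular, part (b) covers all even $n\le20$.

### B. Proof of Theorem 3

The proof has four steps.

1. Convergence follows if a sequence of nested boxes shrinks to a point (Lemma 4).
2. The sum of the side lengths is multiplied by at most $c_nL$ from one box to the next (Lemmas 5 and 6).
3. A periodic motion with well-separated views can be realized by a smooth map with a small gradient (Lemmas 7 and 8).
4. Hadamard and conference matrices supply such views (Lemma 9).

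The first step is the argument of [5]. Put $B_0=\mathcal D$ and $B_{\nu+1}=f_1(B_\nu)\times\dots\times f_n(B_\nu)$.

**Lemma 4.** *If $w(B_\nu)\to0$, then $\mathbf f$ is delay tolerant and $\mathbf x^\star$ lies in every $B_\nu$. If all nodes update at every step with delays at most $\delta$, then $\mathbf x(t)\in B_\nu$ for $t\ge\nu(\delta+1)$.*

*Proof:* Since $B_1\subset B_0$, the boxes are nested by induction. Their intersection is a single point $\mathbf x^\star$. The intersection also contains $\mathbf f(\mathbf x^\star)$ and every fixed point, so $\mathbf x^\star$ is the unique fixed point.

Suppose that $\mathbf x(t)\in B_\nu$ from some time on. Since $B_\nu$ is a product set, all views eventually lie in it. Once every node has updated after that, $\mathbf x(t)$ stays in $B_{\nu+1}$. Under the additional assumption, this takes at most $\delta+1$ steps. ∎

The second step rests on a combinatorial estimate. Let $V$ be a set of $2n$ elements. A *bisection* is an unordered partition of $V$ into two halves of size $n$. Given $n$ distinct bisections, let $\omega_{ab}$ be the number of them that put $a$ and $b$ in the same half, and let
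$$\operatorname{cut}(S)=\sum_{a\in S,\ b\notin S}\omega_{ab}.$$

**Lemma 5.** *Let $n\ge2$.*

*(i) If $\emptyset\ne S\ne V$, then $\operatorname{cut}(S)\ge n(n-1)$.*

*(ii) If $S$ or its complement lies within a half of one of the given bisections, then $\operatorname{cut}(S)\le n(n-1)c_n$.*

*Proof:* A bisection whose halves meet $S$ in $p$ and $p'$ elements contributes
$$p(n-p)+p'(n-p')\tag{4}$$
to $\operatorname{cut}(S)$.

(i) If $S$ is not a half of any given bisection, then for each of them $p$ or $p'$ lies strictly between $0$ and $n$. Each of the $n$ contributions is then at least $n-1$.

If $S$ is a half of one bisection, then the other $n-1$ have $0<p,p'<n$, because the bisections are distinct. The total is at least $2(n-1)^2\ge n(n-1)$.

(ii) Complementary sets have equal cuts, so let $S$ lie within a half and write $|S|=n-s$. That bisection contributes $s(n-s)$. For each of the others, (4) equals
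$$\tfrac12\big(n^2-s^2-(p-p')^2\big)\le\tfrac12(n^2-s^2-\eta),$$
where $\eta=1$ if $n-s$ is odd and $\eta=0$ otherwise. Therefore
$$\operatorname{cut}(S)\le\tfrac12(n-1)n^2+E,\qquad E=s(n-s)-\tfrac12(n-1)(s^2+\eta).$$
For $s=0$ we have $E\le0$. The same holds for $s\ge2$, since $s(n-s)\le s(n-1)\le(n-1)s^2/2$. For $s=1$ we get $E=0$ if $n$ is even, and $E=(n-1)/2$ if $n$ is odd. These are the claimed bounds. ∎

**Lemma 6.** *For $n\ge2$ and every box $B\subset\mathcal D$,*
$$\sum_{i=1}^n\operatorname{osc}_Bf_i\le c_nL\,w(B).$$

*Proof:* Let $V$ consist of the $2n$ labels $(i,+)$ and $(i,-)$. Let $\mathbf p^{(i,+)}$ maximize $f_i$ on $B$, and let $\mathbf p^{(i,-)}$ minimize it.

For each coordinate $j$, sort the labels $a$ by $p^a_j$, breaking ties arbitrarily, and split the list in the middle. This gives at most $n$ distinct bisections. Add arbitrary ones until there are exactly $n$, which is possible because $\frac12\binom{2n}n\ge n$.

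For any real numbers $(u_a)_{a\in V}$,
$$\sum_{\{a,b\}}\omega_{ab}|u_a-u_b|=\int_{\min u}^{\max u}\operatorname{cut}(\{a:u_a\le\theta\})\,d\theta.\tag{5}$$
For $u_a=f_i(\mathbf p^a)$, Lemma 5(i) shows that (5) is at least $n(n-1)\operatorname{osc}_Bf_i$. For $u_a=p^a_j$, every level set is an initial segment of the $j$th sorted list. Lemma 5(ii) then shows that (5) is at most $n(n-1)c_nw_j$. Summing over $i$ and $j$ and using (2),
$$n(n-1)\sum_i\operatorname{osc}_Bf_i\le\sum_{\{a,b\}}\omega_{ab}\|\mathbf f(\mathbf p^a)-\mathbf f(\mathbf p^b)\|_1\le L\sum_{\{a,b\}}\omega_{ab}\|\mathbf p^a-\mathbf p^b\|_1\le n(n-1)c_nL\,w(B).\qquad∎$$

We turn to the constructions.

**Lemma 7.** *Let finitely many points $\mathbf p^a$ have mutual $\ell_1$ distances at least $2r>0$, and let $\mathbf v^a$ be arbitrary vectors. The map*
$$\mathbf F(\mathbf y)=\sum_a\big(1-\|\mathbf y-\mathbf p^a\|_1/r\big)_+\,\mathbf v^a$$
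*is bounded, satisfies $\mathbf F(\mathbf p^a)=\mathbf v^a$, and has Lipschitz constant at most $\max_a\|\mathbf v^a\|_1/r$.*

*Proof:* The open balls of radius $r$ around the points are convex and disjoint. A line segment therefore splits into finitely many pieces, on each of which at most one term is non-zero. Each term obeys the stated bound. ∎

The next lemma shows that a periodic motion is reached from an ordinary initial point, known to all nodes, after an arbitrarily small increase of the Lipschitz constant. Its proof is in the appendix.

**Lemma 8.** *Let $\mathbf F:\mathbb R^n\to\mathbb R^n$ be bounded with Lipschitz constant at most $\ell$. Let $\delta_{ij}\ge0$ be integers with $\min_j\delta_{ij}=0$ for every $i$. Suppose that $\mathbf z(t)$, $t\in\mathbb Z$, is a non-constant periodic solution of*
$$z_i(t+1)=F_i\big(z_1(t-\delta_{i1}),\dots,z_n(t-\delta_{in})\big).\tag{6}$$
*Then, for every $\varepsilon>0$, there are a box $\mathcal D$, a smooth $\mathbf f:\mathcal D\to\mathcal D$ with $L\le\ell+\varepsilon$, and an initial point such that (3) with constant delays $\delta_{ij}$ gives $\mathbf x(t)=\mathbf z(t)$ for all large $t$. In particular, $\mu_n\le\ell$.*

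**Lemma 9.** *If $\mathbf H$ is a Hadamard or conference matrix of order $n\ge2$, then $\mu_n\le2/n$.*

*Proof:* In the Hadamard case, negate rows so that $H_{ii}=1$. Let $\mathbf h^i$ be the rows. In both cases, orthogonality gives $\|\mathbf h^i\pm\mathbf h^l\|_1=n$ for $i\ne l$, and clearly $\|2\mathbf h^i\|_1\ge n$. Lemma 7 with $r=n/2$ gives a map with Lipschitz constant at most $2/n$ and
$$\mathbf F(\pm\mathbf h^i)=\mp\mathbf e_i.$$

In the Hadamard case, take $\delta_{ij}=(1-H_{ij})/2$ and $\mathbf z(t)=(-1)^t\mathbf 1$. The view of node $i$ is $(-1)^t\mathbf h^i$, so (6) holds.

In the conference case, take $\delta_{ii}=0$, $\delta_{ij}=2-H_{ij}$ for $j\ne i$, and $\mathbf z(t)=\cos(\pi t/2)\mathbf 1$. At odd $t$, the view of node $i$ is $z_i(t-1)\mathbf h^i$, where $F_i$ equals $-z_i(t-1)=z_i(t+1)$. At even $t$, the view is $\pm\mathbf e_i$. This point is at distance $n$ from $\pm\mathbf h^i$, so $F_i$ equals $0=z_i(t+1)$.

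Lemma 8 applies in both cases. ∎

*Proof of Theorem 3:* Lemma 6 gives $w(B_{\nu+1})\le c_nL\,w(B_\nu)$, so (a) follows from Lemma 4. Hence $\mu_n\ge1/c_n$. The orders in (b) are even, so Lemma 9 matches this bound.

For (c), let $p$ be the largest odd prime below $n$. Then $1/c_n\le\mu_n\le\mu_{p+1}=2/(p+1)$, and $p/n\to1$ by the prime number theorem. ∎

### C. The extremal oscillations

At the threshold, an oscillation of period two cannot be built without a Hadamard matrix.

**Proposition 10.** *Let $n\ge3$. Equation (6) has a non-constant solution of period two, for some delays and some $\mathbf F$ with Lipschitz constant at most $2/n$, if and only if a Hadamard matrix of order $n$ exists.*

*Proof:* One direction is contained in the proof of Lemma 9. For the other, translate the coordinates so that $\mathbf z(t+1)=-\mathbf z(t)$. Put $u_j=|z_j(0)|$ and $U=\sum_ju_j>0$. Node $i$ alternates between two views $\pm\mathbf p^i$, where $p^i_j=H_{ij}u_j$ for some signs $H_{ij}$. Moreover, $|F_i(\mathbf p^i)-F_i(-\mathbf p^i)|=2u_i$.

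Add the Lipschitz inequalities over all pairs of views that belong to different nodes. Since $\|\mathbf p^i-\mathbf p^l\|_1+\|\mathbf p^i+\mathbf p^l\|_1=2U$, the right sides total $4(n-1)U$. On the left, the pairs that involve node $i$ contribute at least $(2n-2)2u_i$ through component $i$. These contributions already total $4(n-1)U$.

Thus every Lipschitz inequality is tight, and pairs that do not involve node $i$ contribute nothing through component $i$. As $n\ge3$, the function $F_i$ takes one common value on all views of the other nodes. Let $r_i^\pm$ be the distance from $F_i(\pm\mathbf p^i)$ to that value. For $i\neq l$ and all signs $\sigma,\sigma'$,
$$\tfrac2n\|\sigma\mathbf p^i-\sigma'\mathbf p^l\|_1=r_i^\sigma+r_l^{\sigma'}.$$
The two equations with $\sigma=\sigma'$ have the same sum as the two with $\sigma\ne\sigma'$. Hence $\|\mathbf p^i-\mathbf p^l\|_1=\|\mathbf p^i+\mathbf p^l\|_1$, which means that $\mathbf H\operatorname{diag}(\mathbf u)\mathbf H^T=U\mathbf I$. It follows that $\mathbf H^T\mathbf H=U\operatorname{diag}(\mathbf u)^{-1}$ is diagonal, so $\mathbf H^T$ is a Hadamard matrix. ∎

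**Remark 11.** A fixed amount of damping does not remove these oscillations. Let $\mathbf F$ be the Hadamard map of Lemma 9, and let $0<\gamma\le1$. The damped update $x_i:=(1-\gamma)x_i+\gamma f_i(\mathbf y^i)$ with $\mathbf f=\frac{2-\gamma}\gamma\mathbf F$ has the same periodic solution. The Lipschitz constant of $\mathbf f$ is below $1/2$ whenever $\gamma>8/(n+4)$, and $\mathbf f$ can be smoothed as in the appendix.

## IV. Special Cases of GQC

We now go through the qualifying conditions. The monotone case is classical [5], [6], and is included for comparison.

**Proposition 12.** *If GQC holds and either $\nabla\mathbf f\ge\mathbf 0$ on $\mathcal D$ or $\nabla\mathbf f\le\mathbf 0$ on $\mathcal D$, then $\mathbf f$ is delay tolerant. In particular, Q1 implies delay tolerance.*

*Proof:* The $\nu$th iterates of the lowest and highest corners of $\mathcal D$ are opposite corners of $B_\nu$. Both tend to $\mathbf x^\star$, because GQC makes $\mathbf f$ a contraction in some norm [2, Lemma 10]. Lemma 4 applies. ∎

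**Theorem 13.** *Condition Q3 implies delay tolerance if and only if $n\le4$. For $n=5$, the iteration can fail when every node knows its own current value and every other value is exactly one step old.*

*Proof:* For $n\le4$, Q3 gives $L<1/2=\mu_4\le\mu_n$.

For $n=5$, let $\mathbf p^i=2\mathbf e_i-\mathbf 1$. The ten points $\pm\mathbf p^i$ have mutual distances at least $4$. Let $\mathbf G$ be the map of Lemma 7 with $r=2$ and $\mathbf G(\pm\mathbf p^i)=\mp\frac{10}{11}\mathbf e_i$. Put
$$\mathbf F(\mathbf y)=\mathbf G(\mathbf y)+\tfrac1{11}\operatorname{sat}(\mathbf 1^T\mathbf y)\,\mathbf 1,$$
where $\operatorname{sat}$ is the projection onto $[-1,1]$.

Both terms have Lipschitz constant at most $5/11$. The second varies only in the slab $|\mathbf 1^T\mathbf y|\le1$. The first vanishes in that slab, because $\mathbf 1^T\mathbf p^i=-3$. Splitting segments at the boundary of the slab shows that $\mathbf F$ has Lipschitz constant at most $5/11$.

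Along $\mathbf z(t)=(-1)^t\mathbf 1$, the stated delays give node $i$ the view $(-1)^t\mathbf p^i$. Since $F_i(\pm\mathbf p^i)=\mp1$, equation (6) holds. Lemma 8 gives $\mu_n\le\mu_5\le5/11<1/2$ for all $n\ge5$. By Remark 1, the resulting problems fulfill Q3. ∎

Similarly, Q2 implies delay tolerance for $n\le2$, because $\mu_2=1$. Section VI shows that Q2 does not imply it in general, and that neither does GQC with any $k\ge2$. Thus $k=1$ is the only case of GQC that guarantees delay tolerance at every network size.

## V. Relaxations of the Bound

The bound $2/n$ is severe in a large network. This section gives two kinds of structure that remove the dependence on $n$.

### A. Sparse constraints

Say that node $i$ *reads* $x_j$ if $f_i$ depends on $x_j$. Let $d_j$ be the number of nodes that read $x_j$, with $d_j=1$ if there are none. The following condition concerns one row of $\nabla\mathbf f$ at a time, and it does not limit how many variables a node reads.

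**Theorem 14.** *Suppose that*
$$L_j<\frac{2d_j-1}{d_j^2}\quad\text{for all }j.\tag{7}$$
*Then the conclusions of Theorem 3(a) hold, with $c_nL$ replaced by $\kappa=\max_jL_jd_j^2/(2d_j-1)$.*

*Proof:* By Lemma 4, it suffices to show that $\sum_i\operatorname{osc}_Bf_i\le\kappa\,w(B)$ for every box $B\subset\mathcal D$. Take the labels and points $\mathbf p^a$ from the proof of Lemma 6, and arrange the labels in a uniformly random cyclic order.

Define $\tilde{\mathbf p}^a\in B$ by $\tilde p^a_j=p^b_j$, where $b$ is the last label, cyclically at or before $a$, whose node reads $x_j$. Coordinates without readers are held constant. If $a$ is a label of node $i$, then $f_i(\tilde{\mathbf p}^a)=f_i(\mathbf p^a)$. Every $f_i$ therefore attains its maximum and its minimum along the closed tour through the points $\tilde{\mathbf p}^a$. With $a'$ denoting the successor of $a$, (2) gives
$$2\sum_i\operatorname{osc}_Bf_i\le\sum_a\|\mathbf f(\tilde{\mathbf p}^{a'})-\mathbf f(\tilde{\mathbf p}^a)\|_1\le\sum_jL_j\sum_a|\tilde p^{a'}_j-\tilde p^a_j|.\tag{8}$$

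Coordinate $j$ moves only at the $2d_j$ labels of its readers. These labels are themselves in uniformly random cyclic order, in which a given one directly follows another with probability $1/(2d_j-1)$. A threshold separates at most $d_j^2$ unordered pairs among $2d_j$ numbers. Hence the distances $|p^a_j-p^b_j|$ over these pairs sum to at most $d_j^2w_j$. The last inner sum in (8) thus has expectation at most $2d_j^2w_j/(2d_j-1)$. Taking expectations in (8) gives the claim. ∎

The bound (7) equals $(2/d_j)(1-1/(2d_j))$. By Theorem 3(b), it cannot be raised above $2/d_j$ when $d_j$ is the order of a Hadamard or conference matrix. Since $5/9>1/2$, condition Q3 implies delay tolerance in a network of any size in which each variable has at most three readers.

### B. Shared delivery orders

A schedule has *$m$ delivery orders* if the following two properties hold.

- The time-stamp vector $(\tau_{i1}(t),\dots,\tau_{in}(t))$ of each node is non-decreasing along $T_i$.
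- The nodes can be split into $m$ groups so that any two time-stamp vectors used within a group are comparable element-wise.

This is the case when each group takes its views from a gateway that forwards all updates, including the group's own, in a single sequence that respects each sender's order. Members of a group may lag behind one another by any amount.

The convergence proof below counts total movement. It is related to the residual accounting in push algorithms for linear systems [16].

**Theorem 15.** *If a schedule has $m$ delivery orders and $L<1/m$, then $\mathbf x(t)\to\mathbf x^\star$ and*
$$\sum_{t\ge0}\|\mathbf x(t+1)-\mathbf x(t)\|_1\le\frac{\|\mathbf f(\mathbf x(0))-\mathbf x(0)\|_1}{1-mL}.$$
*No constant larger than $1/m$ guarantees convergence for all $n$.*

*Proof:* Let $\Lambda$ be the sum above, restricted to $t<T$. Fix a group. The zero vector and the time-stamp vectors that the group uses before $T$ form a chain. Let $\mathbf v^0=\mathbf x(0),\mathbf v^1,\dots$ be the corresponding views, in increasing order of time stamps. Each coordinate follows its own history forward, so $\sum_\nu\|\mathbf v^{\nu+1}-\mathbf v^\nu\|_1\le\Lambda$.

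A node $i$ in the group starts at $x_i(0)$ and then takes values $f_i(\mathbf v^\nu)$ with non-decreasing $\nu$. Its total movement is at most
$$|f_i(\mathbf x(0))-x_i(0)|+\sum_\nu|f_i(\mathbf v^{\nu+1})-f_i(\mathbf v^\nu)|.$$
Summing over the group with (2), and then over the groups, gives $\Lambda\le\|\mathbf f(\mathbf x(0))-\mathbf x(0)\|_1+mL\Lambda$. This proves the bound. Hence $\mathbf x(t)$ converges, and (3) shows that the limit is the fixed point.

For sharpness, take $M\ge2$ and a prime $K\ge mM$. The nodes are the pairs $(b,u)$, with a block index $0\le b<mM$ and $u\in\mathbb Z_K$. Block $b$ belongs to group $b\bmod m$. Let $z_{(b,u)}(t)$ be $1$ if $t\equiv u\pmod K$ and $0$ otherwise. Let group $g\in\{0,\dots,m-1\}$ read block $b$ with delay $gb$. This schedule has $m$ delivery orders, and block $0$ is read without delay.

At times $t\equiv s$, the view $\mathbf p^{g,s}$ of group $g$ has a single one in block $b$, at position $s-gb$. The views for two distinct pairs $(g,s)$ agree in at most one block, so their distance is at least $2(mM-1)$. Assign to $\mathbf p^{g,s}$ the vector with ones at the $M$ nodes $(b,s+1)$ of group $g$ and zeros elsewhere. Lemma 7 gives a map that satisfies (6), with Lipschitz constant at most $M/(mM-1)$. Apply Lemma 8 and let $M\to\infty$. ∎

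Consequently, one delivery order is enough for every problem that fulfills Q2. Condition Q3 guarantees convergence with two delivery orders, but not with three.

## VI. Example

Place ten nodes on the vertices of the Petersen graph. Let $C_{ii}=0$, let $C_{ij}=-1$ for adjacent nodes, and let $C_{ij}=1$ for the other pairs. The adjacency eigenvalues are $3$, $1$ and $-2$, which gives $\mathbf C\mathbf 1=3\cdot\mathbf 1$ and $\mathbf C^2=9\mathbf I$. Thus $\mathbf C$ is a conference matrix.

Consider problem (1) on $\mathcal D=[-1,53]^{10}$, with objective $\mathbf 1^T\mathbf x$ and
$$f_i(\mathbf x)=\prod_{j=1}^{10}\Big(\frac{(x_j-3)_+}{50}\Big)^2-\varphi(u_i),\qquad u_i=\sum_jC_{ij}\,s(x_j).$$
Here $s(x)=\sin(\pi x/2)$ for $x\le3$, and $s(x)=-1$ for $x\ge3$. The function $\varphi$ is odd, with $\varphi'(u)=\frac27\min\{1,(|u|-5)_+\}$. It vanishes on $[-5,5]$, and $\varphi(9)=1$.

*Qualifying conditions.* There are two cases.

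- If all $x_j>3$, then $u_i=-3$ and only the product term is active. Here $\nabla\mathbf f\ge\mathbf 0$, with row sums at most $10\cdot2/50=0.4$.
- Otherwise, the product term and its gradient vanish. The sum and the difference of two distinct rows of $\mathbf C$ have $\ell_1$ norm $10$, so $|u_i|+|u_l|\le10$ and at most one $|u_i|$ exceeds $5$. Hence $\nabla\mathbf f$ has at most one non-zero column, whose entries are at most $\frac27\cdot\frac\pi2$ in absolute value. Its diagonal is zero, so $(\nabla\mathbf f)^2=\mathbf 0$.

Therefore $L\le\pi/7<1/2$, and $(\nabla\mathbf f)^k\ge\mathbf 0$ for all $k\ge2$. Since $L/(1-L)<1=q$, the problem fulfills Q2, Q3, and GQC for every $k\in\{2,3,\dots,\infty\}$. By Remark 1, its optimum is the fixed point $\mathbf x^\star=\mathbf 0$.

*Solution without delays.* The vector $\mathbf f(\mathbf x)$ lies in $[-1,1]^{10}$. It is either a multiple of $\mathbf 1$ or has at most one non-zero entry. At such a point all $|u_i|\le3$, so $\mathbf f(\mathbf f(\mathbf x))=\mathbf 0$. The optimum is reached in two steps from every initial point.

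*Solution with delays.* Delay the fifteen links of the Petersen graph by one step, leave all other links undelayed, and start at $\mathbf x(0)=53\cdot\mathbf 1$. Then $\mathbf x(1)=\mathbf 1$. Since $s(53)=-1$ and $s(\pm1)=\pm1$, every node next computes $u_i=9$, then $u_i=-9$, and so on. Thus
$$\mathbf x(t)=(-1)^{t+1}\mathbf 1\qquad\text{for all }t\ge1.$$
Only finitely many views occur for $t\ge1$, and $\nabla\mathbf f$ vanishes at all of them. The oscillation therefore also attracts all initial points in $\mathcal D$ that are close enough to $53\cdot\mathbf 1$.

## VII. Conclusions and Future Work

The gradient bounds that make a fixed point optimal do not, in general, make it computable under delays. The bound needed for the latter is asymptotic to $2/n$, and equals $2/n$ at Hadamard and conference orders. Monotonicity, sparsity and shared delivery orders each give guarantees that do not depend on the network size.

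The following questions are not settled here.

- The exact value of $\mu_n$ remains open at the other orders $n\ge3$. For example, our bounds give $5/13\le\mu_5\le5/11$.
- Condition Q2 implies delay tolerance for $n\le2$ and does not for $n\ge10$. The smallest size at which it fails is unknown.
- When each variable has at most $d$ readers and $d$ is a Hadamard or conference order, the threshold lies between $(2d-1)/d^2$ and $2/d$. We have not determined its exact value.

## Appendix

*Proof of Lemma 8:* We first make $\mathbf F$ smooth. Let $P$ be the finite set of views that occur in (6). Convolution with a smooth probability density of small support gives a bounded smooth map $\tilde{\mathbf F}$, uniformly close to $\mathbf F$, with Lipschitz constant at most $\ell$. Fix smooth compactly supported functions $\chi_{\mathbf p}$ that equal $1$ at $\mathbf p$ and $0$ at the other points of $P$. Adding $\sum_{\mathbf p\in P}(\mathbf F(\mathbf p)-\tilde{\mathbf F}(\mathbf p))\chi_{\mathbf p}$ restores the values on $P$, and changes the gradient by an arbitrarily small amount. We may therefore assume that $\mathbf F$ is smooth and bounded, that $|||\nabla\mathbf F|||_\infty\le\ell+\varepsilon/2$, and that (6) holds.

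Next, we prescribe a trajectory that leads into $\mathbf z$. Let $\delta=\max_{ij}\delta_{ij}$, and let $R$ be large. Implied constants below do not depend on $R$. Set
$$\mathbf x(t)=R^{\delta+1-t}\mathbf 1\quad(0\le t\le\delta),\qquad\mathbf x(t)=\mathbf z(t)\quad(t>\delta).$$
Let $\mathbf y^i(t)$ be the views of this trajectory under the constant delays, and define
$$s_i(t)=\mathbf 1^T\mathbf y^i(t),\qquad\beta_i(t)=x_i(t+1)-F_i(\mathbf y^i(t)),\qquad t_i=\delta+\max_j\delta_{ij},\qquad R_t=R^{(\delta-t)_+}.$$
For $t>t_i$, we have $\beta_i(t)=0$ by (6), and $s_i(t)=O(1)$. For $t\le t_i$, we have $\beta_i(t)=O(R_t)$ and
$$s_i(t)-s_i(t+1)\ge R\,R_t/2.\tag{9}$$
To see (9), note that no entry of the view increases by more than $O(1)$. If $t\le\delta$, an entry with zero delay drops from $R\,R_t$ to $O(R_t)$. If $\delta<t\le t_i$, an entry with the largest delay has its time stamp in $\{1,\dots,\delta\}$, and drops by at least $R-O(1)$. We also have $s_i(t_i)\ge R-O(1)$.

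Choose a smooth bounded $g_i:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,R/2]$, takes the value $\beta_i(t)$ at $s_i(t)$ for $0\le t\le t_i$, and is constant beyond $s_i(0)$. Between consecutive prescribed points, use rescaled copies of one fixed smooth step function. The estimates above give $|g_i'|=O(1/R)$.

Now put $f_i(\mathbf y)=F_i(\mathbf y)+g_i(\mathbf 1^T\mathbf y)$. The prescribed trajectory satisfies (3) for all $t\ge0$, and $|||\nabla\mathbf f|||_\infty\le\ell+\varepsilon$ when $R$ is large enough. Since $\mathbf f$ is bounded, any cube that contains $\mathbf x(0)$ and the range of $\mathbf f$ can serve as $\mathcal D$. ∎
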